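\documentclass[11pt]{article}

\usepackage{amssymb, amsfonts, amsthm, mathtools}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}

\title{A short proof of coverage for unit-specific confidence sets in panel data models with latent group structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of the coverage theorems of \citet{NO26} for unit-specific coefficients in grouped panel models. Those theorems concern minimum-type and bias-corrected confidence sets, each in a scalar and a vector version, and the original proofs bound four noncoverage probabilities separately. We show that the bias-corrected set contains the minimum-type set in every sample and in every dimension. The bias correction therefore needs no probabilistic analysis, and all the coverage statements, unit-wise and joint, follow from one inclusion of events and the union bound. No assumption is added. An example shows that the resulting coverage level is the best that the assumptions imply.

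\medskip

\textbf{Keywords}: Panel data, latent group structure, confidence set, union bound

\textbf{JEL classifications}: C12, C23, C38
\end{abstract}

\section{Introduction}

When the units of a panel fall into a few latent groups, pooling within groups gives precise estimates of the group coefficients. The group of a particular unit can nevertheless remain in doubt, and a confidence set for that unit's coefficient has to allow for this. \citet{NO26} construct two such sets from a confidence set for the unit's membership. The minimum-type set accepts a value when at least one plausible group accepts it. The bias-corrected set starts from the estimated group and makes a worst-case allowance for misassignment.

Their main result, stated as their Theorems 1 and 2, is that both constructions have asymptotic coverage of at least $1-\alpha$, uniformly over units. The proof consists of four probability calculations: one each for the minimum $t$-statistic, the minimum Wald statistic, the bias-corrected interval, and the bias-corrected Wald statistic. The third is further divided into two tails. Joint coverage of all units, their Theorem 3, takes a fifth calculation, which is written out for one of the four sets.\footnote{Numbering and all comparisons of proofs refer to the June 2026 version. That version uses chi-square critical values with $p$ degrees of freedom, where $p$ is the number of regressors. The December 2026 revision defines the minimum-Wald set with $r\le p$ degrees of freedom, where $r$ is the dimension of the target. Our proof covers both choices.}

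This paper replaces these calculations with a single one. The key fact is deterministic: \emph{the bias-corrected set always contains the minimum-type set} (Lemma \ref{lem:nest}). For vector targets, the two correction terms are at least large enough to undo the change of center from any plausible group to the estimated one. The true coefficient, the true membership, and the sampling distribution play no part in this fact. It makes the coverage of the bias-corrected sets an immediate consequence of that of the minimum-type sets. For the latter, the scalar case is the Wald case in dimension one, and one inclusion of events gives both unit-wise and joint coverage.

The step that remains is a classical union bound, for which we claim no novelty. The simplification is that it is needed for only one set. We also show that this bound is attained under the assumptions, so a more elaborate argument could not give a higher coverage level.

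\paragraph{Literature review}

The closest work is \citet{NO26}, to whom the procedures, the assumptions, and the coverage statements are due. They describe the minimum-type sets informally as the smaller ones, but their proofs do not use an inclusion between the sets. The expansion of a squared norm in our Lemma \ref{lem:nest} is their bias decomposition. They apply it inside a probability, at the true group and the true coefficient. We apply it at every plausible group and every candidate value, which turns it into a comparison of sets.

Protecting a test against all nuisance values in a preliminary confidence set goes back to \citet{Loh85}, \citet{Dufour90}, \citet{BB94}, and \citet{Silvapulle96}. \citet[Section 1]{LP14} recount this history and reproduce the union bound argument that we use. Confidence sets for group membership are due to \citet{DO24}. They enter here, as in the original theorems, only through an assumption on their coverage. Our proofs use no result from these papers, and the only limit theory required is Slutsky's theorem and the continuous mapping theorem.

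\paragraph{Roadmap} Section \ref{sec:setting} fixes notation. Section \ref{sec:method} defines the confidence sets and states the inclusion. Section \ref{sec:asym} states the coverage theorem and its sharpness, and Section \ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Settings and preliminaries}\label{sec:setting}

The model is
\begin{align*}
    y_{it}=x_{it}'\beta_i^0+\varepsilon_{it},\qquad \beta_i^0=\theta^0_{g_i^0},\qquad i=1,\dots,N,\quad t=1,\dots,T.
\end{align*}
The memberships $g_i^0\in\mathbb{G}=\{1,\dots,G\}$ and the coefficients $\theta_g^0\in\Theta\subseteq\mathbb{R}^p$ are unknown nonrandom parameters, and $G$ is fixed. Group $g$ has $N_g$ members. The target is $R\beta_i^0$, where $R$ is a given $r\times p$ matrix of rank $r$. The error probability $\alpha\in(0,1)$ is split as $\alpha=\alpha_1+\alpha_2$ with $\alpha_1,\alpha_2>0$.

For each group we are given a coefficient estimator $\hat\theta_g$ and a symmetric variance estimator $\widehat\Sigma_g$. For each unit we are given an estimated membership $\hat g_i$ and a nonempty confidence set $C_i\subseteq\mathbb{G}$ for $g_i^0$, with nominal level $1-\alpha_1$. Let $\widehat N_g$ count the units with $\hat g_i=g$, and write
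\begin{align*}
    \hat b_g\coloneqq R\hat\theta_g,\qquad
    \widehat V_g\coloneqq\frac{R\widehat\Sigma_gR'}{\widehat N_gT},\qquad
    \langle u,v\rangle_g\coloneqq u'\widehat V_g^{-1}v,\qquad
    \|u\|_g^2\coloneqq\langle u,u\rangle_g .
\end{align*}
Thus $\|\hat b_g-b\|_g^2$ is the Wald statistic for the hypothesis $R\theta_g^0=b$. When $r=1$, we have $\|u\|_g=|u|/\mathrm{se}(g)$, where $\mathrm{se}(g)\coloneqq\widehat V_g^{1/2}$.

These definitions apply on the event $D$ that every $\widehat N_g$ is positive and every $R\widehat\Sigma_gR'$ is positive definite. Outside $D$ we take the confidence sets for $R\beta_i^0$ to be empty. Any other convention can only raise their coverage.

\section{Inference methods for unit-specific coefficients}\label{sec:method}

This section writes the sets of \citet{NO26} in the above notation, with a general critical value $c>0$, and compares them. We denote the $a$-quantiles of $\chi^2_r$ and $N(0,1)$ by $\chi^2_{r,a}$ and $z_a$.

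\subsection{Confidence set based on minimum-type statistics}

For any $r\ge1$, the minimum-type set is
\begin{align*}
    M_i\coloneqq\Bigl\{b\in\mathbb{R}^r:\ \min_{g\in C_i}\|\hat b_g-b\|_g^2\le c\Bigr\}.
\end{align*}
For $r=1$ and $c=\chi^2_{1,1-\alpha_2}=z_{1-\alpha_2/2}^2$, this is their $\mathrm{CI}^{\mathrm{MT}}(i,\alpha)$. For $r\ge2$ and $c=\chi^2_{p,1-\alpha_2}$, it is their $\mathrm{CS}^{\mathrm{MW}}(i,\alpha)$.\footnote{For $r\ge 2$, the original definitions also intersect the sets with $R\Theta$. Since $R\beta_i^0\in R\Theta$, this changes no coverage event.}

\subsection{Confidence set based on bias correction}

For $r=1$, put $\mathrm{se}_i\coloneqq\max_{g\in C_i}\mathrm{se}(g)$. The bias-corrected set is
\begin{align*}
    B_i\coloneqq\Bigl[\min_{g\in C_i}\hat b_g-\sqrt{c}\,\mathrm{se}_i,\ \max_{g\in C_i}\hat b_g+\sqrt{c}\,\mathrm{se}_i\Bigr].
\end{align*}
For $r\ge2$, put $d_{ig}\coloneqq\hat b_{\hat g_i}-\hat b_g$. The set is then $B_i\coloneqq\{b\in\mathbb{R}^r:\overline W_i(b)\le c\}$, where
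\begin{align}
    \overline W_i(b)\coloneqq\min_{g\in C_i}\|\hat b_{\hat g_i}-b\|_g^2-\max_{g\in C_i}\|d_{ig}\|_g^2-2\max_{g\in C_i}\bigl|\langle d_{ig},\hat b_g-b\rangle_g\bigr|.
    \label{eqn:bc}
\end{align}
With the same critical values as above, these are their $\mathrm{CI}^{\mathrm{BC}}(i,\alpha)$ and $\mathrm{CS}^{\mathrm{BC}}(i,\alpha)$.

\subsection{Relation between the two confidence sets}

The following lemma is all that we need to know about the bias correction.

\begin{lem}\label{lem:nest}
    For every $r\ge1$, every $c>0$, and every unit $i$, we have $M_i\subseteq B_i$ in every sample.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:nest}]
    See Appendix \ref{appendix:proof}.
\end{proof}

\section{Asymptotic analysis}\label{sec:asym}

We now list the assumptions and state the coverage theorem. All limits are taken as $N,T\to\infty$.

\subsection{Assumptions}

The first four conditions are Assumptions 1--4 of \citet{NO26}. As in that paper, the estimated groups are labeled to match the true ones.

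\begin{asm}\label{asm:normal}
    For each $g\in\mathbb{G}$, $\sqrt{N_gT}(\hat\theta_g-\theta_g^0)\xrightarrow{d}N(0,\Sigma_g)$ with $\Sigma_g$ positive definite.
\end{asm}

\begin{asm}\label{asm:size}
    For each $g\in\mathbb{G}$, $\widehat N_g/N_g\xrightarrow{p}1$.
\end{asm}

\begin{asm}\label{asm:var}
    For each $g\in\mathbb{G}$, $\widehat\Sigma_g\xrightarrow{p}\Sigma_g$.
\end{asm}

\begin{asm}\label{asm:marginal}
    $\limsup\,\max_{i\le N}P(g_i^0\notin C_i)\le\alpha_1$.
\end{asm}

For joint coverage, they strengthen Assumption \ref{asm:marginal} as follows.

\begin{asm}\label{asm:joint}
    $\limsup\, P(g_i^0\notin C_i\text{ for some }i\le N)\le\alpha_1$.
\end{asm}

\subsection{Asymptotics for the two confidence sets}

\begin{thm}[\citealp{NO26}]\label{thm:coverage}
    Let Assumptions \ref{asm:normal}--\ref{asm:var} hold, and let $r\ge1$ and $c$ be fixed. The following statements hold both for $S_i=M_i$ and for $S_i=B_i$.

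    (i) Under Assumption \ref{asm:marginal}, if $c\ge\chi^2_{r,1-\alpha_2}$, then
    \begin{align*}
        \liminf_{N,T\to\infty}\ \min_{i\le N}P\bigl(R\beta_i^0\in S_i\bigr)\ge1-\alpha .
    \end{align*}

    (ii) Under Assumption \ref{asm:joint}, if $c\ge\chi^2_{r,1-\alpha_2/G}$, then
    \begin{align*}
        \liminf_{N,T\to\infty}\ P\bigl(R\beta_i^0\in S_i\text{ for all }i\le N\bigr)\ge1-\alpha .
    \end{align*}
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:coverage}]
    See Appendix \ref{appendix:proof}.
\end{proof}

Because $\chi^2_{p,a}\ge\chi^2_{r,a}$, the theorem allows either $p$ or $r$ degrees of freedom. Part (i) therefore contains both parts of Theorems 1 and 2 of \citet{NO26}, and part (ii) contains all four parts of their Theorem 3.

\begin{rem}
    The guarantee passes to any random set that contains $M_i$. By Lemma \ref{lem:nest}, a researcher may thus choose between $M_i$ and $B_i$ after seeing the data, with no adjustment of the level. This does not follow from the two coverage statements taken separately.
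\end{rem}

\begin{rem}
    When $r=1$, the convex hull of $M_i$ is a valid interval, and Lemma \ref{lem:nest} places it inside $B_i$. Connectedness therefore does not require the largest standard error at both endpoints. In the minimum wage application of \citet[June version, Tables 1 and 2]{NO26}, all four groups are plausible for Nevada. The reported effects are $0.55$, $-0.03$, $0.06$, and $-0.25$, with standard errors $0.14$, $0.06$, $0.04$, and $0.04$. With $\sqrt c=1.96$, these rounded figures give $B_i=[-0.52,0.82]$, while the convex hull of $M_i$ is $[-0.33,0.82]$.
\end{rem}

\subsection{Sharpness analysis}

The proof of Theorem \ref{thm:coverage} ignores both the part of $B_i$ outside $M_i$ and any overlap between the errors of the two steps. The next result shows that, in the worst case, nothing is lost by doing so.

\begin{prop}\label{prop:sharp}
    Let $p=r\ge1$ and $c=\chi^2_{r,1-\alpha_2}$. There are a model, estimators, and membership sets satisfying Assumptions \ref{asm:normal}--\ref{asm:joint} for which $M_1=B_1$ and $P(R\beta_1^0\in M_1)\to1-\alpha$.
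\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
    See Appendix \ref{appendix:sharp}.
\end{proof}

In particular, the assumptions do not imply the level $(1-\alpha_1)(1-\alpha_2)$ that independence of the two steps would give. The example uses a deliberately unfavorable classification rule, so it leaves open whether particular estimators achieve more.

\section{Conclusion}\label{sec:conclusion}

This paper derives the coverage theorems of \citet{NO26} from two observations. The minimum-type set covers whenever the true group is retained and that group's Wald test accepts the true value, and the bias-corrected set covers whenever the minimum-type set does. Both are statements about a single sample, so probability enters only through a chi-square limit and the union bound. A higher guaranteed level would require information beyond the present assumptions, such as the joint distribution of the membership sets and the group estimates.

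\appendix

\section*{Appendix}

\section{Proofs of the theoretical results}\label{appendix:proof}

\begin{proof}[Proof of Lemma \ref{lem:nest}]
Let $b\in M_i$, and choose $g\in C_i$ such that $u\coloneqq\hat b_g-b$ satisfies $\|u\|_g^2\le c$. If $r=1$, then $|u|\le\sqrt c\,\mathrm{se}(g)\le\sqrt c\,\mathrm{se}_i$, so $b\in B_i$. If $r\ge2$, bound the minimum and the two maxima in \eqref{eqn:bc} by their terms at this $g$. Since $\hat b_{\hat g_i}-b=u+d_{ig}$,
\[
    \overline W_i(b)\le\|u+d_{ig}\|_g^2-\|d_{ig}\|_g^2-2\langle d_{ig},u\rangle_g=\|u\|_g^2\le c. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coverage}]
By Lemma \ref{lem:nest}, it is enough to treat $S_i=M_i$. Let $Q_g\coloneqq\|\hat b_g-R\theta_g^0\|_g^2$ on $D$, and $Q_g\coloneqq\infty$ otherwise. Assumptions \ref{asm:size} and \ref{asm:var} give $P(D)\to1$ and $N_gT\,\widehat V_g\xrightarrow{p}R\Sigma_gR'$. Assumption \ref{asm:normal}, Slutsky's theorem, and continuous mapping then give $P(Q_g>c)\to q\coloneqq P(\chi_r^2>c)$ for each of the $G$ groups. By the definition of $M_i$,
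\begin{align}
    \{R\beta_i^0\notin M_i\}\subseteq\{g_i^0\notin C_i\}\cup\{Q_{g_i^0}>c\}.
    \label{eqn:events}
\end{align}

(i) Taking probabilities in \eqref{eqn:events} and using Assumption \ref{asm:marginal} and $q\le\alpha_2$,
\[
    \max_iP(R\beta_i^0\notin M_i)\le\max_iP(g_i^0\notin C_i)+\max_gP(Q_g>c)\le\alpha_1+\alpha_2+o(1).
\]

(ii) Taking the union of \eqref{eqn:events} over $i$ and using Assumption \ref{asm:joint} and $Gq\le\alpha_2$,
\[
    P\Bigl(\bigcup_i\{R\beta_i^0\notin M_i\}\Bigr)\le P\Bigl(\bigcup_i\{g_i^0\notin C_i\}\Bigr)+\sum_gP(Q_g>c)\le\alpha_1+\alpha_2+o(1). \qedhere
\]
\end{proof}

\section{Details of the sharpness example}\label{appendix:sharp}

This appendix is not needed for Theorem \ref{thm:coverage}.

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Take $G=2$, $R=I_r$, $\theta_1^0=0$, and a fixed $\theta_2^0\ne0$. For $N\ge2$, put the first $\lfloor N/2\rfloor$ units in group 1 and the rest in group 2. For $T\ge r$, choose nonrandom regressors with $\sum_tx_{it}x_{it}'=TI_r$, and let the errors be i.i.d.\ $N(0,1)$. Let $\hat\theta_1$ and $\hat\theta_2$ be the pooled least squares estimators on these two blocks of units, and set $\widehat\Sigma_g=I_r$. Then $\sqrt{N_gT}(\hat\theta_g-\theta_g^0)\sim N(0,I_r)$, so Assumptions \ref{asm:normal} and \ref{asm:var} hold.

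Let $Q\coloneqq N_1T\hat\theta_1'\hat\theta_1\sim\chi_r^2$ and $A\coloneqq\{Q\le\chi^2_{r,\alpha_1}\}$. Assign every unit to its own block, except that on $A$ the labels of units $1$ and $N$ are exchanged. Set $C_i=\{\hat g_i\}$. Then $\widehat N_g=N_g$, and a membership error occurs only on $A$, which has probability $\alpha_1$. Hence Assumptions \ref{asm:size}, \ref{asm:marginal}, and \ref{asm:joint} hold. Since $C_1=\{\hat g_1\}$, the bias corrections vanish and $B_1=M_1$.

Outside $A$, the set $M_1$ contains $R\beta_1^0=0$ exactly when $Q\le c$. On $A$, it contains $0$ only if $N_2T\hat\theta_2'\hat\theta_2\le c$. The probability of the latter event tends to zero because $\hat\theta_2\xrightarrow{p}\theta_2^0\ne0$. As $\alpha_1<1-\alpha_2$, we conclude that
\[
    P(R\beta_1^0\in M_1)=P\bigl(\chi^2_{r,\alpha_1}<Q\le\chi^2_{r,1-\alpha_2}\bigr)+o(1)=1-\alpha_1-\alpha_2+o(1). \qedhere
\]
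\end{proof}

\end{document}
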